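# Error Probability and Storage in Universal Tests for Memory Words

Claude

*Autonomous unpublished manuscript*

***Abstract*—Morvai and Weiss gave a universal pointwise test of whether a set $S$ consists of memory words of a stationary ergodic process on a finite or countable alphabet. Its probability of a wrong NO after $n$ observations is bounded by a stretched exponential. We lower this bound to $e^{-a_n}$ for any prescribed $a_n=o(n)$, and show that no exponential bound is possible. We also study the storage needed by a test that reads the sample once and has a free clock. The least storage is of order $\log n$ bits when $n^{1-c_0}\le a_n=o(n)$, for an absolute constant $c_0>0$. It is $(1+o(1))\log\log n$ bits when $a_n=n^\beta$ with $0<\beta\le1/4$. When $a_n=(\log n)^k$, the least number of states is of order $k$. The tests are deterministic. The lower bounds hold for every nonempty $S$ on at least two letters, and allow randomization.**

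***Index Terms*—Finite-state tests, memory words, stationary processes, statistical learning**

## I. Introduction

One sample path of a stationary ergodic process determines its law, but only some properties of that law can be decided from finite segments of the path. One such property concerns memory words. Informally, $w$ is a memory word if, whenever the past ends in $w$, the earlier letters give no further information about the next one.

Let $S$ be any set of words on a finite or countable alphabet. Extending their work in [12] and [13], Morvai and Weiss [14] constructed a test whose verdict is eventually almost surely YES if all words of $S$ with positive probability are memory words, and NO otherwise. Tests for independence, the Markov property and the renewal property follow. Their Theorem 1 bounds the probability of a wrong NO, for large $n$, by
$$12n^6\exp(-n^{1-\gamma-2\beta}/2),\qquad \beta,\gamma>0,\quad \gamma+2\beta<1 .$$
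Their sample choice of parameters gives the exponent $n^{1/4}/2$. The test uses word counts from the whole stored sample.

We find the best possible bound of this kind, and we ask how much of the sample must be kept to attain a given bound. Storage is measured by the number of states of an automaton whose update rule may depend on the time. Theorems 1 and 2 give the following for large $n$. The last column assumes that $S$ is nonempty and that there are at least two letters, and $c>0$ is an absolute constant.

| Probability of a wrong NO | States sufficient | States necessary |
|---|---|---|
| $e^{-\epsilon n}$, $\epsilon>0$ fixed | unattainable | |
| $e^{-a_n}$, $a_n=o(n)$ | $o(n)$ | $a_n/n^{1-c}$ |
| $\exp(-n^{1/4})$ | $\log n$ | order $\log n/\log\log n$ |
| $\exp(-(\log n)^k)$ | $4k+10$ | $(k-1)/2$ |

Thus the error bound of [14] can be improved for all choices of its parameters, with at most $\log n$ bits of storage. The bound for its sample parameters can be beaten with $\log\log n$ bits.

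For a finite alphabet and the hypothesis of a given Markov order, the rate $e^{-a_n}$, without our storage bound, can be extracted from the compression test of Ryabko and Astola [16] by letting its level decrease with $n$. The automaton model is due to Cover [8], and was developed for independent observations in [9] and [11]; see the survey [3].

Our constructions borrow several ideas:

- amplification by conjunctions and disjunctions, as in Cover's runs and in [6];
- random sampling sets with small Fourier coefficients [4];
- the polarization recursion of Arıkan and Telatar [1], [2], which is related to the level-preserving subtrees of [15];
- Szemerédi's cube lemma [17].

For storage lower bounds in counting problems, see [5] and [18].

## II. Results

Let $\{X_t\}$ be a stationary ergodic process on a finite or countably infinite alphabet $\mathcal X$, and let $X_1^t=(X_1,\dots,X_t)$. Write $p(w)$ for the probability of a word $w$, possibly empty, and $p(x|w)$ for the conditional probability that the next letter is $x$. The symbol $\log$ refers to base two. Intervals of time consist of integers.

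*Definition 1:* A word $w$ with $p(w)>0$ is a *memory word* if $p(x|zw)=p(x|w)$ for all letters $x$ and all words $z$ with $p(zw)>0$. Given $S$, a process is *good* if every word of $S$ with positive probability is a memory word, and *bad* otherwise.

In [14] the equality is required only when $p(zwx)>0$. This is equivalent, because both sides sum to one over $x$.

*Definition 2:* A *test* consists of a starting state $V_0$, updates $V_n=\phi_n(V_{n-1},X_n)$ and verdicts $TEST_n=\psi_n(V_n)$. It has $s(n)$ *states*, or $\log s(n)$ bits of storage, if at each time $t\le n$ the state ranges over a set of at most $s(n)$ elements. It is *universal* if its verdict is eventually almost surely YES for every good process and eventually almost surely NO for every bad one.

We build tests from finite pieces. A *program* of length $m$ and width $s$ is a function $F:\mathcal X^m\to\{0,1\}$ computed in $m$ steps by such an automaton with $s$ states. A *rejecting sink* is a state that is never left and gives the value 0. An *accepting sink* is one that gives the value 1. Put
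$$F_t=F(X_{t+1},\dots,X_{t+m}).$$
We say that $F$ has *level* $\delta$ if $P(F_t=1|X_1^t)\le\delta$ almost surely, for all $t\geq0$ and all good processes. For any sequence $Y$ write
$$A_WY_t=\frac1W\sum_{u=0}^{W-1}Y_{t+u}.$$

***Theorem 1:*** Let $S$ be a nonempty set of words. In each of the following cases there is a deterministic universal test with $s(n)$ states such that, for every good process and every $n$,
$$P(TEST_{n'}=NO\text{ for some }n'\ge n)\le e^{-a_n}.\tag{1}$$

(a) $a_n$ is any positive sequence with $a_n\uparrow\infty$ and $a_n/n\downarrow0$, and $s(n)=O(a_n+\log^3n)$.

(b) $a_n=n^{1/4}$ and $s(n)\le\max(1,\log n)$.

(c) $a_n=(\log n)^k$ for an integer $k\ge1$, and $s(n)=4k+10$.

*Proof:* The test idles and says YES until stage $j_0$ is complete, where $j_0$ is large. Stage $j\ge j_0$ runs a program on the letters in $(2^j,2^{j+1}]$. The verdict at times $2^{j+1}\le n<2^{j+2}$ is NO exactly when this program returned 1. Holding the verdict during the next stage doubles the number of states.

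It suffices to arrange that the program of stage $j$ has level
$$\exp(-a_{2^{j+2}}-j),\tag{2}$$
and that for a bad process it returns 1 eventually almost surely. Indeed, summing (2) over the $j$ with $2^{j+2}>n$ gives (1).

For constants $\delta,\epsilon$ chosen below, Lemma 2 in the Appendix provides programs $F^1,F^2,\dots$ of width 6 and level $\delta$, each with a rejecting sink. For every bad process, one of them returns 1 with probability greater than $1-\epsilon$.

In stage $j$, assign to $F=F^i$, $1\le i\le j$, the interval
$$(t_0,t_0+W],\qquad W=2^{j-i},\quad t_0=2^{j+1}-2W .$$
These intervals are disjoint. Let $m$ be the length of $F$. If $i$ is *admissible*, in a sense specified in each case, we run on its interval a program $G$ made of copies of $F$. The stage returns the disjunction of these programs. Each fixed $i$ will be admissible for all large $j$. Widths and levels of conjunctions and disjunctions are computed by Lemma 1.

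When the process is bad, we fix an $i$ with $P(F_0=1)>1-\epsilon$. Since $t_0/W$ does not depend on $j$, the ergodic theorem gives
$$A_WF_{t_0}\to P(F_0=1),\qquad A_{2W}F_{t_0}\to P(F_0=1)\tag{3}$$
almost surely as $j\to\infty$. We must show that $G_{t_0}=1$ eventually.

*Case (a).* Take $\delta=e^{-2}/4$ and $\epsilon=1/8$. Let $N$ be the least power of two with $N\ge a_{2^{j+2}}+j^3$. Call $i$ admissible if $W\ge8mN$. Since $N=o(2^j)$, this holds eventually.

Take $T$ from Lemma 3 with $g=m$ and $\ell=W/N$. The program $G$ runs $F$ at the offsets in $T$, and returns 1 if at least half of the copies do. Its level is $2^N\delta^{N/2}=e^{-N}$, which gives (2). Its width is $6(N+1)$. During stage $j$ we have $a_{2^{j+2}}\le4a_n$, so $s(n)$ is as claimed.

For a bad process apply Lemma 3 with $\eta=1/4$. The exceptional probabilities are $O(j^{-2})$. By the Borel–Cantelli lemma and (3), the fraction of copies returning 1 eventually exceeds $7/8-1/8-1/4=1/2$.

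*Case (b).* Take $\delta=2^{-113}$ and $\epsilon=1/16$. Let $d$ be the largest integer with $4^d\le2^jj^{-5}$, and let $N$ be the power of two in $[j^3,2j^3)$. Call $i$ admissible if $2^{i+1}m\le j$.

For $\sigma\in\{\wedge,\vee\}^d$ define $F^\sigma$ in $d$ steps, starting from $F$. At step $r$, join two adjacent copies of the current program by the operation $\sigma_r$. The result has length $m2^d$ and width $d+6$. Since $(x\wedge y)+(x\vee y)=x+y$, induction gives
$$\sum_\sigma F^\sigma_t=\sum_{u=0}^{2^d-1}F_{t+um}.\tag{4}$$

A conjunction squares the level and a disjunction doubles it. Let $k_r$ count the conjunctions among $\sigma_1,\dots,\sigma_r$. Then $F^\sigma$ has level $2^{-\lambda(\sigma)}$, where
$$\lambda(\sigma)=2^{k_d}\Big(113-\sum_{r:\sigma_r=\vee}2^{-k_r}\Big).$$
For uniformly random $\sigma$, the last sum has mean at most $\sum_{r\ge1}\frac12(\frac34)^{r-1}=2$. So it exceeds 112 with probability at most $1/56$. By the central limit theorem, $k_d\ge(d+\sqrt d)/2$ with probability more than $1/7$ when $d$ is large. Hence
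$$\Sigma=\{\sigma:\lambda(\sigma)\ge2^{(d+\sqrt d)/2}\}$$
has at least $2^d/8$ elements.

Let $Y$ be the disjunction of the $F^\sigma$, $\sigma\in\Sigma$, placed side by side within length $g=m4^d$. Take $T$ from Lemma 3 with $\ell=W/N$. Admissibility gives $g/\ell\le1/j$. Let $G$ be the disjunction of copies of $Y$ at the offsets in $T$.

The stage has width $d+7$, so the test has $2d+14\le j\le\log n$ states. The level of the stage is
$$jN2^d\,2^{-2^{(d+\sqrt d)/2}} .$$
This is below (2) for large $j$, because $2^{d/2}>(2^jj^{-5}/4)^{1/4}$ and $2^{\sqrt d/2}$ outgrows every power of $j$.

The value of $Y$ is at least $2^{-d}$ times the sum of its constituents. A shift by at most $g$ changes $A_W$ of a binary sequence by at most $g/W$. Therefore (4) gives
$$A_WY_{t_0}\ge A_WF_{t_0}-7/8-2g/W .$$
For a bad process the right side has a limit greater than $1/16$. Lemma 3 with $\eta=1/32$ and the Borel–Cantelli lemma show that $G_{t_0}=1$ eventually.

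*Case (c).* Take $\delta=\exp(-4(288k)^k)$ and $\epsilon=(3/4)^k/4$. Let $L$ be the largest power of two not exceeding $j/(72k)$, and put $R=16^L$. For large $j$ we have $L\ge2$ and
$$R>2^{j/(36k)}\ge\ln(9\cdot2^j).$$
Call $i$ admissible if $i\le j/2$ and $m\le R$. Then $W\ge R^{9k}$.

Put $W_r=R^{8r+1}$ for $1\le r<k$, and $W_k=W$. Starting from $G^0=F$, apply Lemma 4 repeatedly to obtain programs $G^r$ of length $W_r$. Set $G=G^k$. By Lemma 1, $G^r$ has width $2r+5$ and an accepting sink for $r\ge1$. Thus the test has $4k+10$ states.

Each application turns a level $\delta'\le2^{-48}$ into
$$R^6\delta'^L=(2^{24}\delta')^L\le\delta'^{L/2}.$$
As $L/2>j/(288k)$, the stage has level $j\exp(-4j^k)$. This is below (2) for large $j$.

Write $Z^r_t=1-G^r_t$. Lemma 4 gives events $E^r_t$ of probability at most $2/R$ such that
$$Z^r_t\le\tfrac43A_{W_r}Z^{r-1}_t+1_{E^r_t}.$$
The average $A_{W_k}\cdots A_{W_1}$ has weights at most $1/W$, supported in $[0,2W)$. Iterating the inequality, we get
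$$Z^k_{t_0}\le2(4/3)^kA_{2W}Z^0_{t_0}+\Xi_j,\qquad \Xi_j\ge0,\quad E\Xi_j\le2k(4/3)^k/R .$$
These expectations are summable in $j$, so $\Xi_j\to0$ almost surely. For a bad process the first term has a limit below $1/2$, by (3). Hence $Z^k_{t_0}=0$ eventually. This proves Theorem 1.

*Remark 1:* The regularity required in (a) does not restrict the attainable error bounds. Any nonnegative sequence $b_n=o(n)$ is dominated by
$$a_n=\sqrt n+\sup_m b_m\min(1,n/m),$$
which satisfies the requirement.

*Corollary 1:* Theorem 1 applies to testing independence and to testing a given Markov order. It also applies to deciding whether a binary process is a renewal process.

*Proof:* For the first two, take $S=\mathcal X^r$ with $r\ge0$. As in [14, Theorem 2], the third asks whether the process is good for at least one of $\{0,01,011,\dots\}$ and $\{1,10,100,\dots\}$. Apply Lemma 2 to both sets with $\epsilon/2$, and take all conjunctions of one program from each list. These programs satisfy Lemma 2 for the combined hypothesis. The proof of Theorem 1 uses nothing else about $S$.

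We turn to the negative results. Here a test may use fresh random numbers in each update.

***Theorem 2:*** Suppose that $\mathcal X$ has at least two letters and that $S$ is nonempty. There is an independent identically distributed process, with law $P$, such that for every universal test with $s(n)$ states the numbers
$$\Gamma_n=-\ln P(TEST_n=NO)$$
satisfy the following.

(a) $\Gamma_n=o(n)$.

(b) For every $\eta>0$, $\Gamma_n\le(\log n)^{(2+\eta)s(n)+1}$ for all large $n$.

(c) $\Gamma_n\le s(n)\,n^{1-c}$ for all large $n$, where $c>0$ is an absolute constant.

*Proof:* Fix $w\in S$, of length $k$. Choose a finite subalphabet $\mathcal A$ of size $\nu\ge2$ containing its letters. Let $P$ be the law of independent uniform letters $\xi_t\in\mathcal A$. This process is good.

For $0<\tau<1$, let $U$ be the stationary Markov chain in which $U_{t+1}$ copies $U_{t-k}$ with probability $\tau$ and is otherwise a fresh uniform letter. It is mixing. It is also bad, since $p(x|xw)-p(x|x'w)=\tau$ for $x\ne x'$.

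The probability of any $n$-word under $U$ is at most $(1+\nu\tau)^n$ times its probability under $P$. Under $U$ the probability of NO tends to one. Hence $\limsup\Gamma_n/n\le\ln(1+\nu\tau)$, and letting $\tau\to0$ proves (a).

For (b) and (c) we construct one bad process that imitates $P$ on intervals of all scales. Fix $\tau=1/2$. We declare certain times *masked*, and set $X_t=\xi_t$ at masked times and $X_t=U_t$ at all other times. The mask is the union of the following two, and all random ingredients are independent.

*First mask.* For every $t\in\mathbb Z$ and $j\ge1$, independently mask $[t,t+2^j)$ with probability $\epsilon2^{-j}\pi_j$, where $\pi_j=1/(j\ln^2(j+1))$.

*Second mask.* Let $b=2KM$, where $K$ and $M$ are the absolute constants fixed before Lemma 6. Let $\varphi$ be a uniformly distributed $b$-adic integer. The *cells* of rank $r\ge0$ are the intervals $(t,t+b^r]$ with $t\equiv\varphi\pmod{b^r}$.

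Divide each cell of rank $r+1$ into $K$ *groups* of $2M$ consecutive cells of rank $r$. Toss a fair coin for each group, and on heads *mark* its first $M$ cells. Mask a time $t$ if, for some $d\ge d_0$, at least $d/3$ of the cells of ranks $0,\dots,d-1$ containing $t$ are marked.

For fixed $t$, these marks are independent and have probability $1/4$. By Hoeffding's inequality, the probability that $t$ is masked is at most
$$\epsilon\sum_j\pi_j+\sum_{d\ge d_0}e^{-d/72}.$$
Take $\epsilon$ small and $d_0$ large. Then the law of the $(k+2)$-blocks of $X$ is so close to that of $U$ that $w$ has positive probability and is not a memory word.

Index the coins by the starting time and rank of their groups. This exhibits $X$ as a factor of the product of an odometer and a mixing system. So $X$ is stationary, ergodic and bad. Write $Q$ for the probability governing this construction.

Fix a large $n$ and put $s=s(n)$. By (a) we may assume that $s\le n$ and $\Gamma_n<\infty$. Let $f_t(v)$ be the probability of NO at time $n$ when the test is put in state $v$ at time $t$ and is fed uniform letters. Let $\mathcal H_t$ be the set of finite values of $-\ln f_t$. It is a nonrandom set with at most $s$ elements.

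Condition on the mask and on $U$. Then $f_t(V_t)$ is a martingale along masked times. In any single step, its conditional mean grows by a factor of at most $\nu$. Put $\Lambda=3\ln n$. Markov's inequality and a union bound show that, with probability at least $1-\nu/n$, the sequence $H_t=-\ln f_t(V_t)$ satisfies
$$H_{t'}\ge H_t-\Lambda\quad\text{whenever $t'=t+1$ or all of $(t,t']$ is masked.}\tag{5}$$

Redefine $H$ to be $\infty$ from the first time $t'$ at which (5) fails. Extend $H_t$ and $\mathcal H_t$ as constants for $t\le0$ and for $t\ge n$. Now (5) always holds and $H_t\in\mathcal H_t\cup\{\infty\}$. Moreover $H_0=\Gamma_n$, and universality gives
$$Q(H_n=0)\ge Q(TEST_n=NO)-\nu/n\to1.\tag{6}$$

By (6) and Lemma 5,
$$\Gamma_n\le4\Lambda(2J)^s,\qquad J=O\big((\ln n)^2(\ln\ln n)^2\big).$$
This proves (b).

For (c), let $d$ be the least integer with $b^d\ge n$. Two consecutive cells of rank $d$ cover $(0,n]$. Apply Lemma 6 to each of them with $B=[0,\Gamma_n]$. In the notation of that lemma,
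$$\Gamma_n\,Q(H_n=0)^{1/\kappa}\le2\Lambda\,q^{-\lceil d/3\rceil}(0.996\,b)^d\,s^\alpha .$$
Since $0.996\,q^{-1/3}<1$, we may define $c>0$ by $b^{-2c}=0.996\,q^{-1/3}$. The right side is then $O(s\,n^{1-2c}\ln n)$. Together with (6), this gives (c) and proves Theorem 2.

*Corollary 2:* Under the assumptions of Theorem 2, the least storage of a universal test satisfying (1) is

- $\Theta(\log n)$ bits, if $n^{1-c/2}\le a_n=o(n)$;
- $\log\log n+O(\log\log\log n)$ bits, if $a_n=n^\beta$ with $0<\beta\le1/4$;
- between $(k-1)/2$ and $4k+10$ states, if $a_n=(\log n)^k$ with $k\geq1$ an integer.

*Proof:* The upper bounds come from Theorem 1 and Remark 1. The first lower bound comes from Theorem 2(c), and the other two from Theorem 2(b).

*Remark 2:* The storage needed for $a_n=n^\beta$ jumps from order $\log\log n$ to order $\log n$ somewhere in $1/4\le\beta\le1-c$. We do not locate the jump. Our constants are large, and the cost of computing the update rules is not counted. As in [14], no rate is asserted for bad processes.

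## III. Appendix

We use two classical inequalities. By Hoeffding [10], the average of $N$ independent variables in $[-1,1]$ differs from its mean by at least $\lambda$ with probability at most $2e^{-N\lambda^2/2}$. By Burkholder [7] and Minkowski's inequality, for $\kappa\ge2$ there is a constant $C_\kappa$ such that all martingale differences $d_l$ satisfy
$$\Big\|\sum d_l\Big\|_\kappa\le C_\kappa\Big(\sum\|d_l\|_\kappa^2\Big)^{1/2}.$$

***Lemma 1:*** Place programs of width $s\ge2$ on disjoint intervals. Their conjunction has width $s+1$, a rejecting sink, and the product of their levels as a level. Width $s$ suffices if each program already has a rejecting sink. The same holds for their disjunction, with accepting sinks and the sum of the levels.

*Proof:* For the conjunction, run the programs in turn and enter a sink as soon as one returns 0. Existing rejecting sinks can be identified with this sink. The level follows by successive conditioning. The disjunction is symmetric, and its level follows from the union bound. Both level estimates hold separately for each process.

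***Lemma 2:*** Given $\delta,\epsilon\in(0,1)$, there is a sequence of programs of width 6 and level $\delta$, each with a rejecting sink, such that for every bad process some member $F$ has $P(F_0=1)>1-\epsilon$.

*Proof:* Fix a word $u$, a set of letters $D$, and $J$ disjoint intervals of length $|u|+1$, called slots. A slot is a *hit* if it begins with $u$. The corresponding *race* returns 1 if there is a hit and the first hit ends with a letter of $D$. Four states suffice: matching, skipping the rest of a slot, won and lost. The last is a rejecting sink.

Choose $w\in S$, nonempty words $z,z'$ of equal length, a letter $x$, a rational $q\in(0,1)$, and integers $J,L\ge1$. Define two programs.

- $F^+$ is a disjunction of $\lfloor\delta q^{-L}\rfloor$ conjunctions of $L$ races with $u=zw$ and $D=\{x\}$.
- $F^-$ is a disjunction of $\lfloor\delta(1-q)^{-L}\rfloor$ conjunctions of $L$ races with $u=z'w$ and $D=\mathcal X\setminus\{x\}$.

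Put $F=F^+\wedge F^-$, with all slots arranged one after another and arbitrary gaps between them. By Lemma 1, $F$ has width 6 and a rejecting sink. There are countably many choices, and they form our sequence.

Suppose that the process is good. If $p(w)=0$, then $F=0$ almost surely. Otherwise put $\theta=p(x|w)$. Whether a slot is the first hit is known before its last letter is read, and in that event the past ends in $w$. So, given the letters before it, a race in $F^+$ is won with probability at most $\theta$. For a race in $F^-$ the bound is $1-\theta$. If $\theta\le q$, then $F^+$ returns 1 with conditional probability at most $\delta$. If $\theta\ge q$, the same is true of $F^-$. Hence $F$ has level $\delta$.

Suppose that the process is bad. Since $p(x|w)$ is an average of the numbers $p(x|zw)$ over $z$ of a given length, we can choose the parameters so that $p(zw),p(z'w)>0$ and
$$p(x|zw)>q>p(x|z'w).$$

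Imagine first that the slots have independent contents with the stationary law. For large $J$, the two kinds of race are won with probabilities $\rho>q$ and $\rho'>1-q$. Then $F$ returns 0 with probability at most
$$\exp(-\lfloor\delta q^{-L}\rfloor\rho^L)+\exp(-\lfloor\delta(1-q)^{-L}\rfloor\rho'^L).$$
This is less than $\epsilon$ for large $L$.

For the actual process, start the $l$-th slot at an independent uniform position in $(2lW,2lW+W]$, with $W$ large. Each slot has one of three outcomes: no hit, a hit ending in $x$, or another hit. The probability of a prescribed list of outcomes is the expectation of a product of ergodic averages of length $W$. By stationarity and the mean ergodic theorem, it tends to the product of the marginal probabilities as $W\to\infty$. So for large $W$, some nonrandom placement gives $P(F_0=1)>1-\epsilon$.

***Lemma 3:*** Let $N\ge1$ and $\ell\ge g\ge1$ be integers, and put $W=N\ell$. There is a set $T\subset[0,W-g]$ of $N$ integers, with gaps at least $g$, such that for every stationary binary process $Y$ and every $\eta>0$,
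$$P\Big(\frac1N\sum_{t\in T}Y_t\le A_WY_0-\frac g\ell-\eta\Big)\le\frac{8\ln(9W)}{N\eta^2}.$$

*Proof:* Choose one point independently and uniformly from each interval $[i\ell,(i+1)\ell-g]$, $0\le i<N$. Let $\mu$ be the uniform measure on the chosen points and let $\bar\mu=E\mu$. Then
$$\sum_t\bar\mu(t)Y_t\ge A_WY_0-g/\ell .$$

Put $\zeta^2=4\ln(9W)/N$. Apply Hoeffding's inequality to the real and imaginary parts of a character $\chi$ of $\mathbb Z/2W\mathbb Z$. It shows that $|\sum_t(\mu-\bar\mu)(t)\chi(t)|>\zeta$ with probability at most $4/(9W)$. There are $2W$ characters, so we can fix a choice $T$ for which all these sums have modulus at most $\zeta$.

Let $D_u=\sum_t(\mu-\bar\mu)(t)Y_{u+t}$. For $0\le u<W$ this is a cyclic correlation with $Y_0,\dots,Y_{2W-1}$. Parseval's identity gives $\sum_{u<W}D_u^2\le2W\zeta^2$. By stationarity, $ED_0^2\le2\zeta^2$. The event in the lemma implies $D_0\le-\eta$, and Chebyshev's inequality finishes the proof.

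***Lemma 4:*** Let $L\geq2$ and $W$ be powers of two, let $R=16^L$, and let $F$ be a program of length $m$. Assume that $W\ge mR^8$ and $\ln(9W)\le R$. There is a program $G$ of length $W$ such that, for every stationary process,
$$P(G_0=0,\ A_WF_0\ge1/4)\le2/R .$$
It is a disjunction of at most $R^6$ conjunctions on disjoint intervals, each made of $L$ disjoint copies of $F$.

*Proof:* Write $L=2^d$. Put $K_r=16^{2^r}$, $g_0=m$ and $g_{r+1}=K_rg_r$, so that $g_d=mR/16$. For integers $1\le k_r<K_r$ consider the cube
$$\Big\{\sum_{r<d}\omega_rk_rg_r:\ \omega\in\{0,1\}^d\Big\}.$$
It consists of $L$ distinct multiples of $m$ in $[0,mR)$. There are fewer than $R$ cubes; list them as $C_0,C_1,\dots$.

We claim that if $B_0\subset[0,W)$ has at least $W/4$ elements, then for some $i$ there are at least $4W/R$ values of $t$ with $t+C_i\subset B_0$.

Suppose that $B_r\subset[0,W)$ has $a\ge4W/K_r$ elements. The $K_r$ translates $B_r+lg_r$, $0\le l<K_r$, lie in $[0,2W)$. By Cauchy–Schwarz, their intersection sizes, summed over ordered pairs, total at least $(K_ra)^2/(2W)$. The diagonal contributes $K_ra\le(K_ra)^2/(4W)$. So for some $1\le k_r<K_r$, the set
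$$B_{r+1}=B_r\cap(B_r-k_rg_r)$$
has at least $a^2/(4W)\ge4W/K_{r+1}$ elements. Since $K_0=16$ and $K_d=R$, the claim follows.

Put $g=mR^2$ and $N=R^5$, and take $T$ from Lemma 3 with $\ell=W/N$. Then $g/\ell\le1/R$. Define
$$Y^i_t=\prod_{u\in C_i}F_{t+imR+u},\qquad G_0=\max_{t\in T}\max_iY^i_t .$$
The conjunctions occupy disjoint subintervals of $(0,W]$.

If $A_WF_0\ge1/4$, the claim gives an $i$ with $A_WY^i_0\ge4/R-g/W\ge3/R$. If also $G_0=0$, then $Y^i$ is in the exceptional event of Lemma 3 with $\eta=2/R$. For each $i$ this has probability at most $2/R^2$. Summing over $i$ proves the lemma.

The last two lemmas refer to the masks and the sequence $H$ in the proof of Theorem 2.

***Lemma 5:*** There is an integer $J=O((\ln n)^2(\ln\ln n)^2)$ such that, with probability tending to one, $H_n=0$ implies $H_0\le4\Lambda(2J)^s$.

*Proof:* Consider any $J$ disjoint intervals in $[1,n]$. To an interval of length $\ell$, assign the $j$ with $2\ell\le2^j<4\ell$. More than $2^{j-1}$ intervals $[t,t+2^j)$ contain it, and each of these is assigned to at most three of our intervals. So the probability that none of ours is wholly masked is at most $\exp(-\epsilon J\pi_*/6)$, where $\pi_*=\min_{j\le\log(4n)}\pi_j$. Choose $J$ of the stated order so that this is at most $n^{-7}$.

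For a real interval $B$, let $l_u$ and $h_u$ be the least and greatest elements of $\mathcal H_u\cap B$. Call $(u,u']$ a *trap* for $B$ if both sets are nonempty and $h_{u'}<l_u-\Lambda$. By (5), a trap cannot be wholly masked if $H_u,H_{u'}\in B$.

Traps are nonrandom and depend only on $B\cap\bigcup_{u}\mathcal H_u$. There are at most $4n^4$ such nonempty sets. For each of them, and each $(t,t']\subset(0,n]$ containing $J$ disjoint traps, fix one family of $J$ disjoint traps. With probability at least $1-4/n$, every fixed family has a wholly masked member. Assume from now on that this happens.

Call $(B,t,t')$, with $0\le t\le t'\le n$, an *$r$-descent* if $H_u\in B$ and $|\mathcal H_u\cap B|\le r$ for all $u\in[t,t']$. Let $D_r$ be the largest value of $H_t-H_{t'}$ over $r$-descents, or zero if there are none. Thus $D_0=0$. We prove that
$$D_r\le J(2D_{r-1}+4\Lambda).\tag{7}$$

The time interval of an $r$-descent contains no $J$ disjoint traps for $B$. Select traps greedily by their earliest right endpoint. This divides $[t,t']$ into at most $J$ consecutive blocks, none containing both endpoints of a trap. Between blocks, $H$ drops by at most $\Lambda$. So it suffices to bound the drop within a block $[t_1,t_2]$ by $2D_{r-1}+3\Lambda$.

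Suppose that the drop is larger, and put $y=H_{t_1}-D_{r-1}-\Lambda$. Before first falling below $y$, the sequence drops by more than $D_{r-1}$ while staying in $B\cap[y,\infty)$. This cannot be an $(r-1)$-descent. So at some time $u$ in this period, all $r$ elements of $\mathcal H_u\cap B$ are at least $y$.

Since the block has no trap, $h_{u'}\ge y-\Lambda$ for all $u'\in[u,t_2]$. At these times, $B'=B\cap(-\infty,y-\Lambda)$ contains at most $r-1$ elements of $\mathcal H_{u'}$. Let $u''$ be the last time in $[u,t_2]$ with $H_{u''}\ge y-\Lambda$. Then $(B',u''+1,t_2)$ is an $(r-1)$-descent. Its drop is at least $y-2\Lambda-H_{t_2}>D_{r-1}$, a contradiction.

This proves (7), and hence $D_r+4\Lambda\le2J(D_{r-1}+4\Lambda)$. If $H_n=0$, then (5) makes all earlier values finite, and $([0,\infty),0,n)$ is an $s$-descent. The lemma follows.

For the second mask, fix
$$q=0.99,\qquad\alpha=-\log q,\qquad M=10^4 .$$
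Then $\alpha<1/2$ and $(2M)^\alpha<2$. Choose $\kappa\ge2$ with $4M(1.0001)^{-\kappa}\le10^{-8}$. Then choose $K$ with $2C_\kappa/\sqrt K\le6\cdot10^{-4}$. Put $b=2KM$ and $\rho=0.996\,b$, so that $\rho\ge b^\alpha$.

We reveal the randomness in time order. The phase $\varphi$, the first mask and $U$ are known from the outset. The coin of a group is tossed just before its first letter is read, and longer groups go first. Whether $t$ is masked depends only on coins of groups containing $t$, so $H$ is adapted. The *start* of a cell or group is the moment when the coins of all groups properly containing it are known, but nothing else inside it has been revealed.

Fix $d\ge d_0$. The *credit* of a cell of rank $r\le d$ is $\lceil d/3\rceil$ minus the number of marked cells of ranks $r,\dots,d-1$ containing it. A cell of credit zero is wholly masked.

For $B=[x,y]$, let $H^B_t=\min(\max(H_t,x),y)$. For $I=(t,t']$ put
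$$\Delta(I,B)=(H^B_t-H^B_{t'})^+,\qquad N(I,B)=\frac1{t'-t}\sum_{u=t}^{t'-1}\big|\mathcal H_u\cap[x,y+\Lambda]\big| .$$

***Lemma 6:*** Let $I$ be a cell of rank $r\le d$ and credit $i\ge0$, and let $B$ be known at its start. Conditionally on everything known at that start,
$$\|\Delta(I,B)\|_\kappa\le\Lambda q^{-i}\rho^rN(I,B)^\alpha .$$

*Proof:* By (5), $H^B$ can decrease at time $u+1$ only if $H_u\in[x,y+\Lambda]$. So $\Delta(I,B)=0$ if $N(I,B)=0$. Otherwise $N(I,B)\ge b^{-r}$, and the right side is at least $\Lambda$. By (5), this settles the cases $r=0$ and $i=0$.

Assume the assertion for rank $r$, and let $I$ have rank $r+1$ and credit $i\ge1$. Consider one of its groups $\Pi$, with cells $I_1,\dots,I_{2M}$, and condition on the start of $\Pi$. Put
$$v=\Lambda q^{-i}\rho^rN(\Pi,B)^\alpha .$$
We show that
$$\|\Delta(\Pi,B)\|_\kappa\le2Mv,\qquad E\Delta(\Pi,B)\le0.9954\cdot2Mv.\tag{8}$$

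We may assume that $N(\Pi,B)>0$. Then $N(\Pi,B)\ge b^{-r}/(2M)$, so $\Lambda\le2v$. Define
$$e_j=\Big(\frac{N(I_j,B)}{N(\Pi,B)}\Big)^\alpha<2,\qquad S_1=\sum_{j\le M}e_j,\qquad S_2=\sum_{j>M}e_j .$$
Concavity gives $S_1+S_2\le2M$ and $S_1,S_2\le2^\alpha M=M/q$. The induction hypothesis and Minkowski's inequality prove the first part of (8), even conditionally on the coin of $\Pi$.

Let $y_j$ be the value of $H^B$ at the start of $I_j$, and let $y_{2M+1}$ be its value at the end of $\Pi$. Put $B_j=B\cap[y_j-3v,y_j]$. Then
$$\Delta(I_j,B_j)=\min\big((y_j-y_{j+1})^+,3v\big).$$
Let $\omega_j$ be 1 if $I_j$ is marked and 0 otherwise. Call a run through $\Pi$ *regular* if, for every $j$,
$$\Delta(I_j,B_j)\le1.0001\,v\,q^{\omega_j}\Big(\frac{N(I_j,B_j)}{N(\Pi,B)}\Big)^\alpha.\tag{9}$$
The right side is at most $1.0001\,v\,q^{\omega_j}e_j<3v$. So in a regular run, (9) also bounds $(y_j-y_{j+1})^+$.

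Take two conditionally independent runs from the start of $\Pi$, one with heads and one with tails. Use primes for the second. By the induction hypothesis and Markov's inequality, both are regular except with probability $4M(1.0001)^{-\kappa}\le10^{-8}$. Suppose that both are regular. There are two cases.

*The runs come close.* Suppose that $|y_j-y_j'|\le5v$ for some $M<j\le2M$. Up to $I_j$, the second run has then dropped by at most $5v$ more than the first. So $\Delta(\Pi,B)$ is at most $1.0001\,v(qS_1+S_2)$ in the first run, and at most this bound plus $5v$ in the second.

*The runs stay apart.* Otherwise, for every $j>M$, the intervals $[y_j-3v,y_j+\Lambda]$ and $[y_j'-3v,y_j'+\Lambda]$ are disjoint. Hence
$$N(I_j,B_j)+N(I_j,B_j')\le N(I_j,B).$$
By concavity and $2^{-\alpha}=q$, the two bounds (9) average to at most $1.0001\,v\,qe_j$. So the two values of $\Delta(\Pi,B)$ average to at most $1.0001\,v\big(\frac{1+q}2S_1+qS_2\big)$.

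In both cases the average is at most
$$1.0001\cdot2Mv\Big(q+\frac{1-q}{2q}\Big)+2.5\,v\le0.9953\cdot2Mv .$$
By Cauchy–Schwarz, the event that some run is irregular adds at most $10^{-4}\cdot2Mv$ to its expectation. This proves (8).

Finally, let $\Pi_1,\dots,\Pi_K$ be the groups of $I$, with corresponding numbers $v_1,\dots,v_K$. These numbers are known at the start of $I$. Put $\bar v=\Lambda q^{-i}\rho^rN(I,B)^\alpha$. Since $2\alpha\le1$, concavity gives
$$\sum v_l\le K\bar v,\qquad\sum v_l^2\le K\bar v^2 .$$
We have $\Delta(I,B)\le\sum_l\Delta(\Pi_l,B)$. Subtract from each term its conditional mean at the start of $\Pi_l$. The resulting martingale differences have norms at most $4Mv_l$. By (8) and Burkholder's inequality,
$$\|\Delta(I,B)\|_\kappa\le2KM\bar v\,\big(0.9954+2C_\kappa/\sqrt K\big)\le\rho\bar v .$$
This completes the induction.
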